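# Robust Mean Estimation with Audits: A Scale and Outlier-Fraction Agnostic Algorithm and Tight Audit Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimators that are order-optimal under bounded covariance must be told either the outlier fraction $\epsilon$ or the scale $\sigma$ of the inliers. This paper studies estimators that are told neither, but may *audit* a few datapoints, that is, ask whether they were corrupted. Consider $n\gg d$ datapoints in $\mathbb R^d$, with $\epsilon$ bounded away from $1/2$ and a constant failure probability. A near-linear time algorithm is proposed that uses $q$ sequential audits and is within a factor $O((n/d)^{2^{-q-1}})$ of the optimal error. For each fixed $q$ and a small enough failure probability, this factor is necessary, even given $q$ arbitrary bits of advice. The number of audits necessary and sufficient for order-optimal error is $\log_2\log_2(n/d)\pm O(1)$. The cost of adapting to unknown tails is also determined, for recovering the inlier average in an arbitrary norm with no limit on computation. It is $\Theta(\log\log n)$ audits for a given moment order $p\ge2$, $\Theta(\sqrt{\log n})$ for the best such order, and $\Theta(\log n)$ to match the resilience of the inliers.

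## I. Introduction

Suppose that a fraction $\epsilon$ of a sample is corrupted, and that the clean distribution has covariance at most $\sigma^2I$. The mean can then be estimated with error of order $\sigma\sqrt\epsilon$, plus a sampling term. This error is attainable in polynomial time [2] and in near-linear time [3]. It is also attainable with sub-Gaussian confidence bounds [4]–[7], and for every fixed $\epsilon<1/2$ [7]–[9].

Each of these methods needs a tuning input. The trimmed mean [4] and the median-of-means method [5] do not use $\sigma$, but they are tuned by $\epsilon$. So is the recent method of [11], whose guarantee adapts to the number of finite moments. Deshmukh, Liu and Veeravalli [1] make the opposite choice. They minimize the size of an *outlier indicator vector* subject to a second moment constraint, which requires $\sigma$ but not $\epsilon$. In their experiments, $\sigma$ is computed from the true inliers. The general reduction of [10] also removes $\epsilon$, but it needs the error bound as a known function of $\epsilon$, and hence needs $\sigma$.

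In applications neither number is usually known, and the data cannot supply them. A small distant cluster may consist of outliers, or it may be the part of a heavy tail that determines the mean. A related obstruction for unknown confidence levels appears in [12].

An analyst facing such a cluster would check a few of its points against their source. We ask how many checks are needed, and which points should be checked. The closest model we know is semi-verified learning [13], which provides a small trusted random sample. Random checks turn out to help little here: order $n/d$ of them are needed, compared with $\log_2\log_2(n/d)$ well-chosen ones.

*Contributions* (for $\epsilon$ bounded away from $1/2$):

- We pair the outlier indicator vector of [1] with a distribution from which to draw an audit. The answer "outlier" is evidence that the vector removes few enough points. The answer "inlier" is evidence that it leaves small enough variance. This permits a binary search in which neither $\epsilon$ nor $\sigma$ is estimated.
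- The resulting algorithm runs in near-linear time. Each sequential audit takes a square root of the factor lost by not knowing the parameters (Theorem 2). For small failure probability, this exponent is optimal under every schedule of audits (Theorem 1). With $O(\log\log n+\log(1/\delta))$ audits, the error is order-optimal at confidence $1-\delta$ (Theorem 3).
- For recovering the inlier average in any norm, we determine the audit complexity of three increasingly strong guarantees. At constant confidence it is $\Theta(\log\log n)$, $\Theta(\sqrt{\log n})$ and $\Theta(\log n)$, respectively (Theorem 4). The estimators for this result are not claimed to be efficient.

## II. Proposed formulation

**Definition 1 (corrupted sample with audits).** Let $\tilde y_1,\dots,\tilde y_n$ be i.i.d. from a distribution $P$ on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$, and let $\sigma^2=\|\Sigma\|$. After seeing them, an adversary chooses $B\subseteq[n]$ with $|B|\le\epsilon n$ and replaces the points in $B$ arbitrarily. The estimator receives the result $y_1,\dots,y_n$ and has private random coins. An *audit* of index $i$ truthfully answers "outlier" if $i\in B$, and "inlier" otherwise.

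Audits are made in batches of sizes $q_1,\dots,q_r$. Each batch may depend on the data and on earlier answers. We summarize this *schedule* by
$$M=\prod_{s=1}^r(q_s+1).$$
Thus $M=2^q$ for $q$ sequential audits, $M=q+1$ for a single batch, and $M=1$ with no audits.

Throughout, $\gamma,\delta\in(0,1/4]$. Constants in upper bounds, including those hidden by $\lesssim$, depend only on the margin $\gamma$ in the assumption $\epsilon\le1/2-\gamma$. Put
$$\kappa=d+\log(1/\delta),\qquad \mathrm{OPT}=\sigma\sqrt{\epsilon+\kappa/n}.$$
This is the order of the minimax error when $\epsilon$ and $\sigma$ are known [4], [6]. We first show what is lost when they are not.

**Theorem 1.** *Let $n\ge\kappa$ and $\Lambda\ge1$. Suppose that one estimator satisfies $\|\hat x-\mu\|_2\le\Lambda\cdot\mathrm{OPT}$ with probability at least $1-\delta$, for every $P$, every $\epsilon\le1/4$ and every adversary.*

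1. *If its schedule has parameter $M$, then $\Lambda\ge\frac1{18}(n/\kappa)^{1/(4M)}$. If also $\delta<1/(2M+2)$, then*
$$\Lambda\ge\tfrac1{18}(n/\kappa)^{1/(2M)}.$$
*Both bounds persist if the audits are replaced by any advice that takes at most $M$ values.*
2. *If it makes at most $q$ audits and $n\ge3200\Lambda^2\kappa$, then $q\ge\log(1/(4\delta))/\log(100\Lambda^2)$.*
3. *If it audits $q\ge1$ indices chosen in advance, independently of the data, then $\Lambda^2\ge n/(32\kappa q)$.*

All proofs are in the Appendix. The hard instance has a sequence of increasingly rare clusters, each contributing the same amount to the mean. The estimator must locate the boundary between the genuine clusters and the planted ones.

We now describe the object behind the matching algorithm. Fix a center $x$ and write $z_i=y_i-x$. For $w\in[0,1]^n$, let
$$A(w)=\sum_iw_iz_iz_i^\top,\qquad w(S)=\sum_{i\in S}w_i .$$
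The programs of [1] seek a small vector $h$ for which $A(1-h)$ is bounded. We add a distribution $\pi$ that lets both properties be checked.

**Definition 2 (audit certificate).** For an integer $1\le m\le n$, a *certificate at level $m$* consists of $h\in[0,1]^n$, a probability vector $\pi$ on $[n]$, and $\lambda\ge0$, such that
$$\|h\|_1\le2m,\qquad A(1-h)\preceq\lambda I,\tag{1}$$
$$\pi_i\le1/m\ \text{ for all }i,\qquad \lambda\,\pi(S)\le2\|A(1_S)\|\ \text{ for all }S\subseteq[n].\tag{2}$$

Suppose that we audit an index drawn from $\pi$. It is an outlier with probability at most $\epsilon n/m$, so that answer indicates $\|h\|_1\lesssim\epsilon n$. It lies in a set $G$ of inliers with probability at most $2\|A(1_G)\|/\lambda$. So, for a good center, the answer "inlier" indicates $\lambda\lesssim n\sigma^2$. An order-optimal estimate needs exactly these two facts.

**Remark 1.** The answers need not be monotone in $m$, and they give only lower bounds on $\epsilon$ and $\sigma$. It suffices to find *some* level that answers "outlier" just below one that answers "inlier".

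## III. Algorithm

### A. Binary search over outlier indicator vectors

Below, $C_0\ge1$ is the absolute constant of Lemma 1.

---

**Algorithm 1: Robust mean estimation with audits**

**Inputs:** the datapoints, $\gamma$, $\delta$, and a schedule $q_1,\dots,q_r$.

*Step 1.* Compute a rough center $x$ by Lemma 3, and set $z_i=y_i-x$.

*Step 2.* Let $\rho=\max\{2,(n/\kappa)^{1/M}\}$, $m_0=16C_0\kappa/\delta$ and $m_j=m_0\rho^j$. Let $J$ be the least $j\ge1$ with $m_j\ge n$. For $1\le j<J$, compute a certificate $(h^j,\pi^j,\lambda_j)$ at level $\lceil m_j\rceil$. Set $h^J=1$ and $\lambda_J=0$.

*Step 3.* Let $j_1=1$, and let $j_{g+1}$ be the first $j>j_g$ with $\lambda_j<\lambda_{j_g}/2$, as long as one exists. This gives $j_1<\dots<j_N$. To *test* $g\in\{1,\dots,N-1\}$, audit one index drawn from $\pi^{j_{g+1}-1}$.

*Step 4.* Start with $[\mathrm{lo},\mathrm{hi}]=[0,N]$. In batch $s$, split this interval as evenly as possible into $\min\{q_s+1,\mathrm{hi}-\mathrm{lo}\}$ intervals with integer endpoints, and test the new endpoints. Keep an interval whose left end is $\mathrm{lo}$ or answered "outlier", and whose right end is $\mathrm{hi}$ or answered "inlier".

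**Output:** $\hat x=x+\frac1n\sum_i(1-h_i)z_i$, where $h=h^{j_{\mathrm{hi}}}$.

---

**Theorem 2.** *Let $\epsilon\le1/2-\gamma$ and $n\ge2C_0\kappa/\gamma$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat x-\mu\|_2\lesssim\delta^{-1/2}\,(n/\kappa)^{1/(2M)}\cdot\mathrm{OPT}.$$
*It uses $nd\cdot\mathrm{polylog}(nd/\delta)$ arithmetic operations.*

No test is repeated. Step 3 makes both the levels and the variances change geometrically. The probabilities of misleading answers then form geometric series, whose sums do not grow with the number of audits.

**Remark 2.** Fix $\delta$, and consider order-optimal error. By Theorems 1 and 2:

- $\lceil\log_2\log_2(n/\kappa)\rceil$ sequential audits suffice, and only an additive constant can be saved.
- In a single batch, $\Theta(\log(n/\kappa))$ audits are necessary and sufficient.
- Audits chosen without looking at the data must number $\Omega(n/\kappa)$.

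The factor $\delta^{-1/2}$ can be removed by a search that tolerates wrong answers.

**Theorem 3.** *Under the assumptions of Theorem 2, there is an algorithm, given only the data, $\gamma$ and $\delta$, that makes*
$$O\big(\log\log(n/\kappa)+\log(1/\delta)\big)$$
*audits and satisfies $\|\hat x-\mu\|_2\lesssim\mathrm{OPT}$ with probability at least $1-\delta$. It uses $nd\cdot\mathrm{polylog}(nd/\delta)$ arithmetic operations.*

By parts 1 and 2 of Theorem 1, this number of audits is optimal in order once $n/\kappa$ exceeds a constant.

### B. Solving Steps 1 and 2 of Algorithm 1

Both steps use a version of the matrix multiplicative weights filter of [3]. For Step 2, we filter until weight $m$ has been removed, and take $\pi$ proportional to the removed weight. Filters are usually analyzed only until the variance reaches the known level $\sigma^2$. Inequality (2) holds for every set $S$ and involves no target variance, so it stays valid when the filter runs too far.

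### C. Complexity analysis

There are $O(\log n)$ certificates. Each needs $O(\log n)$ filtering passes, and Step 1 needs $O(\log 2d)$ passes. Every pass takes near-linear time. Table I compares the information required for order-optimal error at constant confidence.

**Table I: Theoretical comparison**

| Method | Requires $\epsilon$ | Requires $\sigma$ | Audits |
|---|---|---|---|
| Trimmed mean [4], median of means [5] | Yes | No | 0 |
| $\ell_p$ minimization [1], reduction of [10] | No | Yes | 0 |
| Algorithm 1, single batch | No | No | $\Theta(\log(n/d))$ |
| Algorithm 1, sequential | No | No | $\log_2\log_2(n/d)\pm O(1)$ |

## IV. Adapting to unknown tails

Light-tailed inliers permit error far below $\sigma\sqrt\epsilon$. To study this, let the dataset and the outlier set $B$ be arbitrary. Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $v$ range over its dual unit ball. Put $G=[n]\setminus B$ and $k=\max\{1,|B|\}$.

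As in the experiments of [1], the target is the inlier average $\mu_G$. Define
$$\sigma_p=\sup_v\Big(\frac1n\sum_{i\in G}|\langle v,y_i-\mu_G\rangle|^p\Big)^{1/p},\qquad R(\ell)=\sup_v\max_{D\subseteq G,\,|D|\le\ell}\frac1n\sum_{i\in D}|\langle v,y_i-\mu_G\rangle|.$$
Up to constants, $R(k)$ is the largest change in $\mu_G$ caused by deleting $k$ inliers. This is the *resilience* of [14], and it is the error guaranteed there when $k$ is known. Hölder's inequality gives $R(k)\le\sigma_p(k/n)^{1-1/p}$ for all $p\ge1$.

**Theorem 4.** *For each row below there is an estimator with the following property. For every dataset and every $B$ with $|B|\le(1/2-\gamma)n$, with probability at least $1-\delta$, the error $\|\hat x-\mu_G\|$ is at most a constant times the benchmark. The estimator is given only the data, the norm and $\delta$, and also $p$ in row (a).*

| | Benchmark | Audits used | Audits needed |
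|---|---|---|---|
| (a) | $\sigma_p(k/n)^{1-1/p}$, given $p\ge2$ | $O(\log\log n+\log\frac1\delta)$ | $\Omega(\log\log n)$ |
| (b) | $\inf_{p\ge2}\sigma_p(k/n)^{1-1/p}$ | $O(\sqrt{\log n}\,\log\frac1\delta)$ | $\Omega(\sqrt{\log n})$ |
| (c) | $R(k)$ | $O(\log n\,\log\frac1\delta)$ | $\Omega(\log n)$ |

*The last column holds as $n\to\infty$, already for $d=1$. It applies to every estimator that is within a fixed factor $\Lambda$ of the benchmark with probability at least $3/4$ whenever $|B|\le n/4$.*

The square root in (b) comes from convexity. Plot the size of the extreme datapoints against their number, on logarithmic axes. A moment bound is then a line, so only the upper convex hull of the plot needs auditing. That hull is approximated within a constant by $O(\sqrt{\log n})$ vertices. In the hard instance there are this many vertices, and any one of them may be the outliers.

## V. Conclusion

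With a doubly logarithmic number of audits, order-optimal robust mean estimation needs neither the outlier fraction nor the scale, and it still runs in near-linear time. No other side information achieves this with substantially fewer bits. Adapting to the tails as well requires exponentially more audits. We have not optimized the dependence on $\gamma$. Our efficient bounds also use the dimension $d$, and replacing it by the effective rank with the same number of audits remains open.

## Appendix

### A. Technical preliminaries

Until Section F, $\|\cdot\|$ denotes the Euclidean or spectral norm. For $0\le u\le w$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_iu_iz_i\Big\|^2\le\|u\|_1\|A(w)\|.\tag{3}$$
A weighted second moment matrix is smallest, in the semidefinite order, when centered at the weighted mean. We also use the following standard facts.

**(F1)** [15] Let $0\preceq F_t\preceq I$ and $0<\eta\le1$. Let $X_t$ be $\exp(\eta\sum_{s<t}F_s)$ normalized to trace one. Then
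$$\Big\|\sum_{t\le T}F_t\Big\|\le(1+\eta)\sum_{t\le T}\operatorname{tr}(X_tF_t)+\frac{\log d}{\eta}.$$

**(F2)** [3], [15] Let $H=\sum_ic_iz_iz_i^\top$ with $c_i\ge0$ and $\|H\|\le L$. With probability $1-\beta$, all the numbers $z_i^\top e^Hz_i/\operatorname{tr}e^H$ can be computed within a factor $1\pm\eta$ in $nd\cdot\mathrm{poly}(L,1/\eta,\log(nd/\beta))$ operations. The method is a Taylor expansion followed by a random projection.

**(F3)** [16, Chs. 11–12] Let $\xi_i=\tilde y_i-\mu$. Let $\phi$ be $K$-Lipschitz, with $\phi(0)=0$, $|\phi|\le b$, and $\operatorname{Var}\phi(\langle v,\xi_1\rangle)\le s^2$ for $\|v\|\le1$. Symmetrization, contraction and Bousquet's inequality give, with probability $1-e^{-t}$,
$$\sup_{\|v\|\le1}\sum_i\big[\phi(\langle v,\xi_i\rangle)-\mathsf E\phi(\langle v,\xi_i\rangle)\big]\le C\big(K\sigma\sqrt{nd}+s\sqrt{nt}+bt\big),$$
where $C$ is absolute.

**(F4)** A binomial variable with mean at most $\nu$ exceeds $4\nu$ with probability at most $e^{-\nu}$. A nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$.

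Each call to (F2) is made with $\beta=\delta/\mathrm{poly}(nd/\gamma)$, so that all calls succeed with probability $1-\delta/4$. Lemmas 2–4 are stated on that event.

### B. Technical lemmas

The first lemma follows the minimax and Gaussian rounding arguments of [5]–[7].

**Lemma 1.** *There is an absolute $C_0\ge1$ such that, with probability $1-\delta/4$, some $U\subseteq[n]$ with $|U|\le C_0\kappa$ satisfies*
$$\sum_{i\notin U}\xi_i\xi_i^\top\preceq C_0n\sigma^2I,\qquad\Big\|\sum_{i\notin U}\xi_i\Big\|\le C_0\sigma\sqrt{n\kappa}.$$

*Proof.* Assume $\sigma>0$. Let $L^2=n\sigma^2/\kappa$, and let $\psi$ clip to $[-L,L]$, so that $|t-\psi(t)|\le t^2/L$. Apply (F3) to $\psi^2$ with $(K,s,b)=(2L,L\sigma,L^2)$, and to $\psi$ with $(1,\sigma,L)$. The expectations of the summands are at most $\sigma^2$ and $\sigma^2/L$. So, with probability $1-\delta/4$,
$$Z_1:=\sup_{\|v\|\le1}\sum_i\psi^2(\langle v,\xi_i\rangle)\le Cn\sigma^2,\qquad Z_2:=\sup_{\|v\|\le1}\sum_i\psi(\langle v,\xi_i\rangle)\le C\sigma\sqrt{n\kappa}.$$

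Let $X\succeq0$ have trace one, and let $g\sim N(0,X)$. We have $\langle g,\xi_i\rangle^2\ge\xi_i^\top X\xi_i$ with probability at least $1/4$. Hence
$$\sum_i\min\{\xi_i^\top X\xi_i,L^2\}\le4\,\mathsf E_g\sum_i\psi^2(\langle g,\xi_i\rangle)\le4\,\mathsf E(1+\|g\|^2)Z_1=8Z_1.$$
By the minimax theorem, some $w\in[0,1]^n$ satisfies
$$\Big\|\sum_iw_i\xi_i\xi_i^\top\Big\|+L^2\sum_i(1-w_i)\le8Z_1.$$

Take $U=\{i:w_i<1/2\}$. Then $|U|\le16Z_1/L^2$ and $\|\sum_{i\notin U}\xi_i\xi_i^\top\|\le16Z_1$. Finally, for unit $v$,
$$\sum_{i\notin U}\langle v,\xi_i\rangle\le Z_2+L|U|+16Z_1/L.$$
These bounds have the required orders. ∎

**Lemma 2 (filtering pass, after [3]).** *Let $0<\eta\le1/10$, $\lambda>0$, $A(w)\preceq\lambda I$ and $\max_i\|z_i\|^2\le D\lambda$ with $D\ge1$. In $nd\cdot\mathrm{poly}(1/\eta,\log(ndD/\beta))$ operations one can find $0\le\Delta\le w$ such that $A(w-\Delta)\preceq(1-\eta)\lambda I$ and*
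$$(1-5\eta)\lambda\,\Delta(S)\le\|\Delta\|_1\|A(w1_S)\|\quad\text{for all }S.\tag{4}$$

*Proof.* Put $w^0=w$ and $T=\lceil\eta^{-2}\log 2d\rceil$. In round $t$, form $X_t$ as in (F1) from $F_s=A(w^s)/\lambda$, $1\le s<t$. By (F2), compute scores with
$$(1-\eta)z_i^\top X_tz_i\le\alpha_i\le z_i^\top X_tz_i.$$
Let $f(u)=\sum_iw_i^{t-1}e^{-u\alpha_i}\alpha_i$. If $f(0)\le(1-4\eta)\lambda$, take $u=0$. Otherwise find $u$ with $(1-5\eta)\lambda\le f(u)\le(1-4\eta)\lambda$. Bisection takes $O(\log(nD/\eta))$ steps, since $f(n/\lambda)\le\lambda/e$ and $|f'|\le D\lambda^2$. Set $w^t_i=w_i^{t-1}e^{-u\alpha_i}$, and at the end let $\Delta=w-w^T$.

As $u$ increases to its chosen value, the total weight falls at rate at least $(1-5\eta)\lambda$. The weight on $S$ falls at rate at most $\|A(w1_S)\|$. Integrating and summing over rounds gives (4).

Since $A(w^T)\preceq A(w^t)$ for all $t$, (F1) gives
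$$\frac{\|A(w^T)\|}{\lambda}\le\frac{(1+\eta)(1-4\eta)}{1-\eta}+\eta\le1-\eta.\qquad∎$$

The next lemma adapts the analysis of filtering near the breakdown point in [7], [8] to an unknown scale.

**Lemma 3 (rough center).** *Suppose that $|G|\ge(1+\gamma)n/2$ and $\sum_{i\in G}(y_i-\mu)(y_i-\mu)^\top\preceq ns^2I$. Given only the data and $\gamma$, one can find $x$ with $\|x-\mu\|\le10s/\gamma$ in near-linear time.*

*Proof.* Let $c$ be the coordinate-wise median. Let $\mathcal B$ be the smallest ball around $c$ that contains at least $n/2$ points, and let $r$ be its radius. Put $t=s\sqrt{2/\gamma}\le s/\gamma$.

By Chebyshev's inequality, in each coordinate more than $n/2$ points lie within $t$ of $\mu$. Likewise, more than $n/2$ points lie within distance $t\sqrt d$ of $\mu$. Thus $r\le2t\sqrt d$. The ball contains at least $\gamma n/2$ points of $G$, and by (3) their average is within $t$ of $\mu$.

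Our output will lie in $\mathcal B$, and it is $c$ if $r=0$. If $r\le s$, the error is therefore at most $2s+t$. So assume $r>s$ in the analysis.

Let $K=5\sqrt{d/\gamma}$, and let $w$ indicate the points within $Kr$ of $c$. We have $\|c-\mu\|\le r+t$, and all but $\gamma n/4$ points of $G$ are within $2s\sqrt{d/\gamma}$ of $\mu$. These points are kept, so
$$w(G)-w(G^c)\ge\gamma n/2.\tag{5}$$

Set $\lambda=nK^2r^2$ and $\eta=\gamma/20$. Repeat the following $\lceil\eta^{-1}\log(25d^2/\gamma)\rceil$ times. Center at the $w$-weighted mean, apply Lemma 2, and replace $(w,\lambda)$ by $(w-\Delta,(1-\eta)\lambda)$. If a pass would leave total weight below $\gamma n/2$, discard it and stop. Output the projection of the final weighted mean onto $\mathcal B$. Throughout, $A(w)\preceq\lambda I$ and $D=\mathrm{poly}(d/\gamma)$.

We claim that (5) is preserved while $\lambda>\lambda^*:=8ns^2/\gamma$. By (5), $\theta:=w(G^c)/\|w\|_1\le1/2-\gamma/4$. Let $e$ be the weighted mean of $G$ minus the overall weighted mean. The variance between the groups $G$ and $G^c$ gives $w(G)\|e\|^2\le\theta\lambda$. Therefore
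$$\|A(w1_G)\|\le ns^2+\theta\lambda\le(1/2-\gamma/8)\lambda=\tfrac12(1-5\eta)\lambda.$$
By (4), $\Delta(G)\le\|\Delta\|_1/2$, which proves the claim. In particular, such a pass is never discarded.

Initially $\lambda\le(25d^2/\gamma)\lambda^*$. So the process reaches weights $w^*$ that satisfy (5) and $A(w^*)\preceq\lambda^*I$. Both $w^*1_G$ and the final weights are dominated by $w^*$ and have mass at least $\gamma n/2$. By (3), their means are within $4s/\gamma$ of the mean of $w^*$. The mean of $w^*1_G$ is within $t$ of $\mu$, and the projection adds at most $t$. ∎

**Lemma 4.** *A certificate at any level $1\le m\le n$ can be computed with $O(\log n)$ filtering passes.*

*Proof.* Let $L$ index the $m$ longest vectors $z_i$, and let $r$ be the shortest length among them. Shrink the vectors in $L$ to length $r$. This only decreases the matrices $A(\cdot)$.

Start from $w=1$ and $\lambda=nr^2$. While $\lambda>r^2$, apply Lemma 2 to the shrunken vectors with $\eta=1/10$ and $D=1$, and proceed as follows.

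- If the total removed weight would stay below $m$, replace $(w,\lambda)$ by $(w-\Delta,0.9\lambda)$.
- Otherwise, scale $\Delta$ down so that the total is exactly $m$, and subtract it from $w$. Leave $\lambda$ unchanged, and stop with $\pi=(1-w)/m$.

If the loop ends with $\lambda\le r^2$, let $\pi$ be uniform on $L$. In both cases, set $h=1$ on $L$ and $h=1-w$ elsewhere. Then (1) holds for the original vectors, and $\pi_i\le1/m$.

If we stopped at total weight $m$, every pass used a parameter at least as large as the final $\lambda$. Inequality (4) is unaffected by scaling $\Delta$, so summing it over the passes gives $\lambda\pi(S)\le2\|A(1_S)\|$. In the other case, every $S$ that meets $L$ has $\|A(1_S)\|\ge r^2\ge\lambda$. ∎

The next lemma is a form of noisy binary search [17], [18] that assumes nothing about the middle levels.

**Lemma 5.** *Each level $l\in\{1,\dots,J-1\}$ has a test, run with fresh randomness, that answers "outlier" or "inlier". Let $a,b\in[J]$ be unknown. Suppose that levels $l<a$ answer "inlier" with probability at most $1/8$, and levels $l\ge b$ answer "outlier" with probability at most $1/8$. Then $O(\log(J/\delta))$ tests find an index in $[a,b]$ with probability $1-\delta/2$.*

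*Proof.* The assumptions force $a\le b$. Start with weights $u_j=1$ on $[J]$. In each step, take a weighted median $g$, and test those of the levels $g-1$ and $g$ that exist. If level $l$ answers "outlier", halve $u_j$ for $j\le l$. Otherwise halve $u_j$ for $j>l$.

Consider $\Phi=\sum_{j<a}u_j/u_a$. A test at $l\ge a$ leaves it unchanged. A test at $l<a$ changes only the terms $j\le l$, multiplying them by a factor with mean at most $\frac78\cdot\frac12+\frac18\cdot2=\frac{11}{16}$.

If $g<a$, then $\Phi\ge1$ and the terms $j\le g$ make up at least half of $\Phi$. Such a step multiplies $\Phi$ by at most $27/32$ in expectation. So $\Phi\cdot(32/27)^N$ is a supermartingale, where $N$ counts the completed steps with $g<a$. By (F4), more than $t$ such steps occur with probability at most $J(27/32)^t$.

The same bound holds for steps with $g>b$, using $\sum_{j>b}u_j/u_b$. Run $2t+1$ steps with $t=O(\log(J/\delta))$, and output the median of the chosen indices $g$. ∎

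The last lemma uses a budgeting idea similar to that of [19]. In a *duel*, there is a queue of rows and a queue of columns. Each member has a counter that starts at an integer $b\ge1$. The first row and first column determine a distribution, from which one index is audited.

- On "outlier", the row loses 2 and the column gains 1.
- On "inlier", the column loses 2 and the row gains 1.

A member leaves when its counter is at most 0. The duel ends when a queue is empty.

**Lemma 6.** *A duel with $N$ members uses at most $N(b+1)$ audits. With probability at most $2^{-b}$, a given row leaves although each of its audits had outlier probability at most $1/8$. The same holds for a given column and the inlier probability.*

*Proof.* Each audit lowers the sum of the counters by 1, and no counter falls below $-1$. This gives the first claim. Let $c$ be the counter of the given member. Until an audit violates the probability condition, $2^{-c}$ is a supermartingale, because $\frac18\cdot4+\frac78\cdot\frac12<1$. Now apply (F4). ∎

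### C. Proof of Theorem 1

All distributions in this proof lie on one coordinate axis.

*Part 1.* Fix an integer $N\ge M$, and let $\rho=(n/\kappa)^{1/N}$. Suppose that $\Lambda^2<\rho/320$, so that $\rho>320$. Put $p_j=\kappa\rho^j/(32n)$ for $0\le j\le N$.

Let $Q$ have mass $p_l$ at $1/p_l$ for $1\le l\le N$, and its remaining mass at 0. For $0\le j\le N$, obtain $P_j$ from $Q$ by moving atoms $1,\dots,j$ to 0. Let $\epsilon_j=8p_j\le1/4$.

The mean of $P_j$ is $N-j$. Its variance is at most $2/(\rho p_j)$, and $\epsilon_j+\kappa/n\le40p_j$. So under hypothesis $j$ the permitted error is at most $\Lambda\sqrt{80/\rho}<1/2$. Any output is therefore correct for at most one hypothesis.

Draw $y\sim Q^n$, and let $B_j$ index the points at atoms $1,\dots,j$. Zeroing these points gives a sample $\tilde y\sim P_j^n$. Call $y$ *typical* if $|B_j|\le\epsilon_jn$ for all $j$. By (F4), this fails with probability at most $\sum_{j\ge1}e^{-2np_j}<1/2$. Under hypothesis $j$, the adversary draws $y$ from its conditional law given $\tilde y$. If $y$ is typical, it presents $y$ with outlier set $B_j$. Otherwise it corrupts nothing.

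Fix a typical $y$ and the estimator's coins. The sets $B_j$ are nested, so a batch of $q_s$ audits has at most $q_s+1$ answer patterns as $j$ varies. There are thus at most $M$ outputs. The same is true for advice with $M$ values. Hence at least $N+1-M$ hypotheses are answered wrongly, and averaging over $j$ gives
$$\delta\ge\frac{N+1-M}{2(N+1)}.$$
For $N=2M$ this contradicts $\delta\le1/4$. For $N=M$ it contradicts $\delta<1/(2M+2)$. Since $\sqrt{320}<18$, both bounds follow.

*Part 2.* Let $p=1/32$ and $\theta=1/(100\Lambda^2)$, so that $\kappa/n\le\theta p$. Each observed point is $1/p$ with probability $p$, and 0 otherwise. Each nonzero point is independently a corrupted zero, with probability $\theta$ under the first hypothesis and $1-\theta$ under the second.

The clean means are $1-\theta$ and $\theta$. The variances are at most $1/p$ and $\theta/p$. Take $\epsilon=4\theta p$ and $\epsilon=4p$, respectively. Both permitted errors are at most $\sqrt{1/20}$, so no output is correct for both hypotheses. By (F4), the corruption budget is exceeded with probability at most $e^{-\kappa}\le\delta$. So in each experiment the estimator fails with probability at most $2\delta$.

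The observed data have the same law in both experiments. Given the data and the coins, the likelihood ratio of any audit transcript is at least $\theta^q$. The two failure probabilities therefore sum to at least $\theta^q$, which gives $4\delta\ge\theta^q$.

*Part 3.* Use one atom at $1/p$ with mass $p=1/(32q)$. Either it is genuine and $\epsilon=0$, or $P$ is a point mass at 0 and $\epsilon=8p$. If $\Lambda^2<np/\kappa$, no output is correct in both cases. By Markov's inequality and a union bound, with probability at least $27/32$ the budget is respected and no audit meets the atom. The two cases then look identical. So $2\delta\ge27/32$, a contradiction. ∎

### D. Proof of Theorem 2

With probability $1-\delta/2$, Lemma 1 holds and all calls to (F2) succeed. Condition on such an outcome. Let $G=[n]\setminus(B\cup U)$ and $\bar k=\epsilon n+\kappa$. Then $|G|\ge(1+\gamma)n/2$ and $n-|G|\lesssim\bar k$.

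Lemma 3 gives $\|x-\mu\|\lesssim\sigma$, and hence
$$V:=\|A(1_G)\|\lesssim n\sigma^2.$$
Lemma 1 and (3) give $\|\sum_{i\in G}(y_i-\mu)\|\lesssim\sigma\sqrt{n\bar k}$. For any $h$, the estimate $\hat x=x+\frac1n\sum_i(1-h_i)z_i$ satisfies
$$n(\hat x-\mu)=\sum_{i\notin G}(1-h_i)z_i-\sum_{i\in G}h_iz_i+\sum_{i\in G}(y_i-\mu)+(n-|G|)(x-\mu).$$
For $h=h^j$ we have $\|h\|_1\le4m_j$, including when $j=J$. Applying (3) to the first two sums gives
$$n\|\hat x-\mu\|\lesssim\sqrt{\bar k\lambda_j}+\sigma\sqrt{nm_j}+\sigma\sqrt{n\bar k}.\tag{6}$$

Since $N\le J\le M$, Step 4 ends with $\mathrm{hi}=\mathrm{lo}+1$. Also $\lambda_{j_N}=0$, because $\lambda_J=0$. Each test is run at most once, and different tests use different levels. Test $g$ uses a level $j$ with $\lambda_j\ge\lambda_{j_g}/2$. By (2), it draws from $G$ with probability at most $4V/\lambda_{j_g}$.

We bound three events by (2) and geometric series.

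1. Some test draws from $U$. This has probability at most $C_0\kappa\sum_{j\ge1}1/m_j\le\delta/16$.
2. Some test at a level with $m_j>16\epsilon n/\delta$ draws from $B$. This has probability at most $\delta/8$.
3. Some test $g$ with $\lambda_{j_g}>64V/\delta$ draws from $G$. This has probability at most $\delta/8$, because $\lambda_{j_g}$ at least halves as $g$ increases by one.

Suppose that none of them occurs, and put $j=j_{\mathrm{hi}}$. Either $\mathrm{hi}=N$ or test $\mathrm{hi}$ answered "inlier". In both cases $\lambda_j\le64V/\delta$.

Either $\mathrm{lo}=0$, so that $j=1$, or the audit at level $j-1$ answered "outlier". In both cases $m_j\lesssim\rho\bar k/\delta$.

Substituting into (6) gives $\|\hat x-\mu\|\lesssim\sqrt{\rho/\delta}\cdot\mathrm{OPT}$, as required. The running time follows from Lemmas 2–4 and $J=O(\log n)$. ∎

### E. Proof of Theorem 3

Run Steps 1 and 2 with $\rho=2$ and $m_0=16C_0\kappa$, so that $J=O(\log(n/\kappa))$. Condition as in Section D. To test level $l$, audit an index drawn from $\pi^l$.

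Let $a$ be the first level with $\lambda_a\le32V$. For $l<a$, (2) bounds the inlier probability by $\pi^l(G)+\pi^l(U)\le1/8$. Let $b$ be the first level with $m_b\ge8\epsilon n$, or $J$ if there is none. For $b\le l<J$, the outlier probability is at most $1/8$.

Lemma 5 returns $g\in[a,b]$ with probability $1-\delta/2$. Output the estimate from the level $j\le g$ with the smallest $\lambda_j$. Then $\lambda_j\le32V$ and $m_j\le m_b\lesssim\bar k$, and (6) completes the proof. ∎

### F. Proof of Theorem 4

**The estimators.** We use directional clipping, as in [4]. Choose $x$ to minimize $\sup_v|\langle v,x\rangle-\operatorname{med}_i\langle v,y_i\rangle|$. At least $\gamma n$ inliers lie on each side of each median. So each median is within $R(n)/\gamma$ of $\langle v,\mu_G\rangle$, and $\|x-\mu_G\|\le2R(n)/\gamma$.

Put $z_i=y_i-x$. Let $\mathrm{Top}_\ell$ denote the sum of the $\ell$ largest absolute entries of a vector, and define
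$$S(\ell)=\sup_v\mathrm{Top}_\ell\big((\langle v,z_i\rangle)_{i\in G}\big),\qquad S_p=\sup_v\big\|(\langle v,z_i\rangle)_{i\in G}\big\|_p.$$
Since $R(n)\le(n/k)R(k)$ and $R(n)\le\sigma_p$,
$$k\|x-\mu_G\|+S(k)\lesssim nR(k),\qquad S_p\lesssim n^{1/p}\sigma_p.\tag{7}$$

Let $\tau(m,v)$ be the $m$-th largest of the $n$ numbers $|\langle v,z_i\rangle|$, or 0 if $m>n$. Let $a^{m,v}$ be the vector $(\langle v,z_i\rangle)_{i\le n}$ clipped at $\pm\tau(m,v)$. Put
$$F_m(\ell)=\sup_v\mathrm{Top}_\ell(a^{m,v}),$$
which is nonincreasing in $m$. Let $x_m$ minimize $\sup_v|\langle v,x_m-x\rangle-\frac1n\sum_ia_i^{m,v}|$.

At most $m$ inliers are clipped, and the outliers contribute at most $F_m(k)$ to the sum. So the objective at $\mu_G$ is at most $(F_m(k)+S(m)+k\|x-\mu_G\|)/n$. The error of $x_m$ is at most twice this. By (7),
$$m\le16k\quad\Longrightarrow\quad\|x_m-\mu_G\|\lesssim R(k)+F_m(k)/n.\tag{8}$$
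It remains to choose $m$ by audits.

**Upper bound (c).** Run a duel with $b=\lceil\log_2(2/\delta)\rceil$. The rows are the powers of two $m$ with $F_m\not\equiv0$. The columns are the powers of two $\ell\le n$. Both queues are in increasing order.

For the pair $(m,\ell)$, let $\ell'=\max\{m,\ell\}$ and take $v$ attaining $F_m(\ell')$. Let $\pi$ be proportional to $|a^{m,v}|$ on its $\ell'$ largest entries. The top $m$ entries are equal, so $\pi(B)\le k/m$. Also
$$\pi(G)\le S(\ell')/F_m(\ell')\le S(\ell)/F_m(\ell).$$
For $\ell<m$, the last step uses $F_m(m)=(m/\ell)F_m(\ell)$ and $S(m)\le(m/\ell)S(\ell)$.

Output $x_m$, where $m$ is the first power of two that has not left as a row. Let $m^*\in[8k,16k)$ and $\ell^*\in[k,2k)$ be powers of two. By Lemma 6, with probability $1-\delta$, row $m^*$ does not leave, and column $\ell^*$ does not leave while $F_m(\ell^*)>8S(\ell^*)$.

The final $m$ is then at most $16k$. If the rows ran out, $F_m\equiv0$. If the columns ran out, $F_m(k)\le8S(\ell^*)\le16S(k)$. Now (7) and (8) give the error bound. The duel uses $O(b\log n)$ audits.

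**A reduction for (a) and (b).** Let $J$ be the least integer with $2^J>n$. For $0\le j<J$, let $\tau_j=\max_v\tau(2^j,v)$. Let $\pi_j$ be uniform on the $2^j$ most extreme points in a maximizing direction. Then $\pi_j(B)\le k2^{-j}$. By counting inliers among those points, for every $p\ge2$,
$$\pi_j(G)\ge1/8\quad\Longrightarrow\quad\tau_j2^{j/p}\le3S_p.\tag{9}$$

Suppose that we find $m=2^g\le16k$ with
$$\tau_j2^{j/p}\le6S_p\quad\text{for all }g\le j<J.\tag{10}$$
Then the $i$-th largest entry of $|a^{m,v}|$ is at most $9S_pi^{-1/p}$. Summing over $i\le k$ gives $F_m(k)\le18S_pk^{1-1/p}$. By (7) and (8), $\|x_m-\mu_G\|\lesssim\sigma_p(k/n)^{1-1/p}$.

**Upper bound (a).** To test level $l$, audit from $\pi_j$, where $j\ge l$ maximizes $\tau_j2^{j/p}$. Apply Lemma 5 on $\{0,\dots,J\}$. Take $a$ to be the first $g$ satisfying (10). Take $b$ to be the first level with $2^b\ge8k$, or $J$ if there is none. The assumptions hold by (9), and every $g\in[a,b]$ is as required.

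**Upper bound (b).** We first show that any set $I$ of $W$ consecutive levels has a subset $I'$ of size $O(\sqrt W)$ such that
$$\max_{j\in I}\tau_j2^{jt}\le2\max_{j\in I'}\tau_j2^{jt}\quad\text{for all }t\in[0,1/2].\tag{11}$$
This is trivial if $\tau_j=0$ throughout $I$. Otherwise $f(t)=\max_{j\in I}(\log_2\tau_j+jt)$ is convex, with slopes in $I$. Cut $[0,1/2]$ at the multiples of $1/\sqrt W$, and wherever the slope of $f$ crosses a multiple of $\sqrt W$. This makes $O(\sqrt W)$ pieces. In each piece, select a level that attains $f$ at an interior point. Its line is within $\sqrt W\cdot(1/\sqrt W)=1$ of $f$ on the whole piece, which proves (11).

Now start with $\mathrm{lo}=-1$ and $\mathrm{hi}=J$. We maintain that $2^{\mathrm{lo}}<8k$, and that (10) holds with $g=\mathrm{hi}$ for *all* $p\ge2$.

In step $s\ge1$, let $\mathrm{mid}=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and $I=\{\mathrm{mid},\dots,\mathrm{hi}-1\}$. Run a duel with one row and with columns $I'$, where column $j$ audits from $\pi_j$. Use counters $b_s=s+\lceil\log_2(2/\delta)\rceil$. If the row leaves, set $\mathrm{lo}=\mathrm{mid}$. Otherwise set $\mathrm{hi}=\mathrm{mid}$.

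If $2^{\mathrm{mid}}\ge8k$, the row leaves with probability at most $2^{-b_s}$. If some level in $I$ violates (10) for some $p$, then by (11) and (9) some column has $\pi_j(G)<1/8$. That column leaves with probability at most $2^{-b_s}$. So the invariant survives all steps with probability at least $1-\sum_s2^{1-b_s}\ge1-\delta$.

Stop when $\mathrm{hi}=\mathrm{lo}+1$, and take $m=2^{\mathrm{hi}}<16k$. The number of audits is
$$O\Big(\sum_sb_s\sqrt{J2^{-s}}\Big)=O\big(\sqrt{\log n}\,\log(1/\delta)\big).$$

**Lower bounds.** Assume $\Lambda\ge1$, and fix an integer $K>(32\Lambda)^2$. We use a fixed dataset on the line with $N$ clusters. Cluster $j$ has $m_j$ points at $w_j/m_j$, and all other points are 0. Take the largest $N$ with $m_N^4\le n$, for the following parameters.

| | $m_j$ | $w_j$ | Outliers under hypothesis $j$ | $N$ |
|---|---|---|---|---|
| (a) | $K^j$ | $1$ | clusters $1,\dots,j$ | $\Theta(\log n)$ |
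| (b) | $K^{8Nj}$ | $K^{8Nj-j^2}$ | cluster $j$ | $\Theta(\sqrt{\log n})$ |
| (c) | $K^{2j}$ | $K^j$ | cluster $j$ | $\Theta(\log n)$ |

Under hypothesis $j\in[N]$, let $\mu_j$ be the inlier average and $y_G$ the vector of inliers. We compute the benchmarks around 0. Centering at $\mu_j$ adds at most $k\sqrt n\,\mu_j$ to $n$ times each benchmark.

*Case (a).* Here $k\le2m_j$ and $\|y_G\|_p\le2m_{j+1}^{1/p-1}$, so $k^{1-1/p}\|y_G\|_p\le4/\sqrt K$. Centering adds at most $4N/m_N\le4/K$. The permitted error is thus below $1/(4n)$. Since $0\le n\mu_j-(N-j)\le1/4$, no output is correct for two hypotheses. For fixed coins, $q$ audits give at most $2^q$ outputs. Hence $2^q\ge3N/4$.

*Cases (b) and (c).* Here $w_1\ge K$ and $w_{j+1}\ge Kw_j$. The average $\bar y$ of all points is at most $m_N/n$, so $k\sqrt n\,\bar y\le1\le w_j/K$. Consequently,
$$n(\bar y-\mu_j)=\frac{n(w_j-m_j\bar y)}{n-m_j}\in[w_j/2,\,2w_j],$$
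and centering adds at most $w_j/K$.

In (c),
$$\mathrm{Top}_k(y_G)\le\sum_{l<j}w_l+m_jK^{-j-1}\le3w_j/K.$$
In (b), take $p=4N/j\ge4$. Cluster $l$ lies at $K^{-l^2}$, so
$$\|y_G\|_p^p=\sum_{l\ne j}K^{p(j^2-(l-j)^2)}\le4K^{p(j^2-1)},\qquad k^{1-1/p}=K^{8Nj-2j^2}.$$
Hence $k^{1-1/p}\|y_G\|_p\le2w_j/K$.

In both cases the benchmark is at most $4w_j/(Kn)$. A correct output must therefore satisfy $n(\bar y-\hat x)\in[w_j/4,\,9w_j/4]$, and these intervals are disjoint.

Fix the coins, and follow the run in which every answer is "inlier". It audits at most $q$ clusters. Every hypothesis whose cluster it misses produces this same run and the same output. So at most $q+1$ hypotheses are answered correctly, and $q+1\ge3N/4$. ∎
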